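# Generalized Functional ANOVA in High Dimension: Dimension-Free under Weak Coupling, Factorial under Bounded Density

Claude

*Autonomous unpublished manuscript*

## Abstract

The generalized functional ANOVA splits a model with dependent inputs into main effects and interactions. Its basis is known in closed form, but the coefficients solve a linear system of exponential size, and the classical stability constant is doubly exponential in the number $d$ of features. We show that the dimension can be removed altogether for weakly coupled Gibbs distributions, on any interaction graph and with any alphabets. For these distributions we prove a two-sided Parseval inequality with constants independent of $d$. When the distribution is known, each fixed-order coefficient and each ANOVA-based Shapley value of an arbitrary bounded black box can be estimated in mean square with a number of evaluations independent of $d$. On bounded-degree graphs this takes polynomial time. The coupling condition is optimal up to its constant: on a star, main effects are Euler numbers and undergo a phase transition. Under the usual bounded-density assumption, by contrast, the optimal stability constant is $d!$ up to exponential factors. So is the number of samples needed to estimate one main effect of a known model on $d$ binary features.

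## 1 Introduction

For independent inputs, the functional ANOVA of Hoeffding (1948) is usable in any dimension. The variances of its components add up to the variance of the model. Low-order components of a bounded model are bounded. Each component is also an expectation, so it can be estimated by Monte Carlo without computing the others.

Stone (1994) and Hooker (2007) extended the decomposition to dependent inputs through hierarchical orthogonality. Chastaing et al. (2012) and Il Idrissi et al. (2025) then weakened the conditions for its existence. The basic quantitative estimate of this theory is Stone's inequality
$$\sum_A\|f_A\|_2^2\le \gamma^{2^d-1}\|f\|_2^2,$$
where $\gamma>1$ depends on bounds for the joint density (Stone, 1994, Lemma 3.1; Chastaing et al., 2012, Lemma 1).

More recent work concerns computation. Lengerich et al. (2020) and Bénard (2025) treat tree ensembles. Ferrere et al. (2026a) give an explicit basis for categorical inputs, built from inverse marginal likelihoods; Boolean and continuous versions appear in Ferrere et al. (2025, 2026b). To obtain the coefficients, they either solve a system with one unknown per input configuration or truncate it. Because the basis is not orthogonal, the discarded interactions affect the retained coefficients. These results leave open whether even one main effect of a general black box is bounded, or computable, when $d$ is large.

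The closest Parseval-type results that we know concern high-dimensional expanders (Gur et al., 2022; Bafna et al., 2022). They use different, approximate decompositions, and they require the dependence to be small as a function of the number of coordinates.

**Our contributions.** We recover the three properties of the independent case under a Dobrushin-type condition: the interactions involving any one feature have total strength below an absolute constant (Theorems 3.2, 4.1 and 4.2). No structure is assumed on the model, and the density may be exponentially far from a product. We then show that this condition cannot be relaxed by more than a constant factor (Theorem 3.4). Finally, we determine the order of the best constant in Stone's inequality (Theorem 3.5) and the corresponding sample complexity (Theorem 4.3).

## 2 Background

**Notations.** Let $[d]=\{1,\dots,d\}$ and $\mathcal X=\prod_i\{0,\dots,N_i-1\}$. The input $\mathbf X$ has a positive probability mass function $P$ on $\mathcal X$. The symbols $\mathbb E$, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_q$ refer to $P$. We fix a positive product probability $\nu=\bigotimes_i\nu_i$, write $\nu(g)$ for the mean of $g$ under $\nu$, and set $p=P/\nu$.

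The operator $J_i$ averages out $x_i$ under $\nu_i$, and $J_B=\prod_{i\in B}J_i$. Thus $p_A=J_{A^c}\,p$ is the density of $\mathbf X_A$. The classical ANOVA projections of $L^2(\nu)$ are
$$\Delta_A=J_{A^c}\prod_{i\in A}(I-J_i).$$
We identify a function with the operator of multiplication by that function.

**Generalized Functional ANOVA (Stone, 1994; Hooker, 2007).** This is the expansion $f=\sum_{A\subseteq[d]}f_A(x_A)$ in which
$$\langle f_A,g\rangle=0\quad\text{for every }B\subsetneq A\text{ and every function }g\text{ of }x_B.\tag{1}$$

**The inverse likelihood operator.** The construction of Ferrere et al. (2026a, 2026b) is summarized by
$$T=\sum_{A\subseteq[d]}\frac1{p_A}\,\Delta_A .$$
The next statement is known. We reprove it in Appendix A.1.

**Proposition 2.1.** *The operator $T$ is invertible. The decomposition exists, is unique, and is given by $f_A=T\Delta_AT^{-1}f$. Moreover $\mathbb E[Tg]=\nu(g)$ for all $g$. If $f$ does not depend on $x_j$, then $f_A=0$ for all $A\ni j$.*

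The coefficients in the basis of Ferrere et al. (2026a) are the numbers
$$c_A^{(z)}(f)=\mathbb P(\mathbf X_A=z)\,f_A(z),$$
for those $z$ that avoid the last categories. We use this notation for every $z$.

**Shapley values.** Following the same authors, we set $\mathrm{shap}_i=\sum_{A\ni i}f_A/|A|$. By (1), $\mathbb E[\mathrm{shap}_i\mid X_i]=f_{\{i\}}$. Every lower bound on the norm of a main effect is therefore a lower bound for the corresponding Shapley value.

## 3 Main Theoretical Contribution

### 3.1 A Dimension-Free Parseval Inequality

For a family $u=(u_B)$ of bounded functions indexed by the nonempty subsets of $[d]$, put
$$\|u\|_{(a)}=\max_i\sum_{B\ni i}e^{a|B|}\sup|u_B| .$$

**Definition 3.1 (Weak coupling).** The distribution $P$ is *weakly coupled*, with strength $\delta$, if
$$p\propto e^{H},\qquad H(x)=\sum_B\Phi_B(x_B),\qquad \delta:=\|\Phi\|_{(6)}\le\delta_0:=10^{-4}.$$

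The alphabets and the $\nu_i$ are arbitrary. For pairwise interactions, the condition says that $\max_i\sum_j\|\Phi_{\{i,j\}}\|_\infty$ is below an absolute constant. It covers Ising and Potts models with arbitrary external fields, on bounded-degree graphs or with mean-field scaling, above a temperature that does not depend on $d$.

> **Theorem 3.2.** *Let $P$ be weakly coupled and let $C_0=2000$. For every $d$ and every $f$:*
>
> *(i)* $\displaystyle\sum_Ae^{-C_0\delta|A|}\|f_A\|_2^2\;\le\;\|f\|_2^2\;\le\;\sum_Ae^{C_0\delta|A|}\|f_A\|_2^2$;
>
> *(ii)* $\|f_A\|_q\le(2e^{C_0\delta})^{|A|}\|f\|_q$ *for all $A$ and all $1\le q\le\infty$;*
>
> *(iii)* $\displaystyle\sum_{i=1}^d\|\mathrm{shap}_i\|_2^2\le(1+C_0\delta)\operatorname{Var}f(\mathbf X)$.

At $\delta=0$, part (i) is Hoeffding's identity. The exponential weights are necessary (Section 5).

The proof cannot treat $T$ as a small perturbation of the identity, since its condition number may grow exponentially with $d$. We show instead that each coordinate can be split off from $T$ by a factor close to the identity. This lets us compare the operators $f\mapsto\sum_{A\ni j}f_A$ with the updates of the Gibbs sampler. Complex combinations of these operators then generate contractions, and averaging over the phases gives (i).

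**Corollary 3.3.** *Theorem 3.2 also holds for square-integrable $f$ when the inputs take values in arbitrary standard Borel spaces.*

### 3.2 A Phase Transition

Let $\nu$ be uniform on $\{-1,1\}^d$, let $m=d-1$, and write $\chi_B=\prod_{j\in B}x_j$. The *star* with correlation $\rho\in(0,1)$ has density
$$p(x)=\prod_{j=1}^m(1+\rho x_dx_j).$$
It is the naive Bayes model with class variable $X_d$. The Euler numbers are defined by $1/\cosh t=\sum_k\mathsf E_kt^k/k!$.

**Theorem 3.4.** *On the star,*
$$f_{\{d\}}(x_d)=x_d\sum_{B\subseteq[m]}\mathsf E_{|B|}\,\rho^{|B|}\,\nu(f\,x_d\chi_B).$$
*Let $\rho=\beta/m$ with $\beta$ fixed, and set*
$$\beta_c=\frac{\pi e}2\min_{0<\tau\le1}\tau^{-1/2}(1-\tau)^{(1-\tau)/(2\tau)}\approx3.90 .$$
*As $d\to\infty$, the quantity $\sup_{\|f\|_2=1}\|f_{\{d\}}\|_2$ stays bounded if $\beta<\beta_c$ and grows exponentially if $\beta>\beta_c$.*

Here $\|\Phi\|_{(6)}\to e^{12}\beta$. So Theorem 3.2 becomes false, for any $C_0$, if $\delta_0$ is replaced by a large constant. The coupling matrix of this star has spectral norm $O(d^{-1/2})$, so a small spectral norm cannot replace Definition 3.1 either.

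### 3.3 The Optimal Constant under Bounded Density

Let $\mathsf S(d,K)$ be the smallest constant such that $\sum_A\|f_A\|_2^2\le\mathsf S(d,K)\|f\|_2^2$ for all alphabets, all $\nu$, all $f$, and all densities with $K^{-1}\le p\le K$.

> **Theorem 3.5.** *For every $K>1$ there is $c_K>0$ such that, for all $d\ge2$,*
> $$c_K^{\,d}\,d!\;\le\;\mathsf S(d,K)\;\le\;(1+K^2)^{2d+2}\,d! .$$
> *The lower bound holds already for one main effect of a $\pm1$-valued function of binary inputs.*

The upper bound replaces Stone's doubly exponential constant. The lower bound applies even when every configuration has probability within $1\%$ of uniform.

## 4 Computing the Decomposition

We say that $\Phi$ has *degree* $\kappa$ if every $N_i\le\kappa$, every nonzero $\Phi_B$ has $|B|\le\kappa$, and every feature belongs to at most $\kappa$ such sets $B$. Running times count arithmetic operations, given the tables of $\nu_i$, $\Phi_B$ and $e^{\Phi_B}$. Throughout, $0<\varepsilon\le1/2$.

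**Coefficients.** Under weak coupling, each coefficient is the mean of $f$ against a bounded weight.

**Theorem 4.1.** *Let $P$ be weakly coupled. There are functions $\psi_A^{(z)}$, not depending on $f$, such that*
$$c_A^{(z)}(f)=\mathbb E\big[f\,\psi_A^{(z)}\big],\qquad\|\psi_A^{(z)}\|_\infty\le e^{9\delta|A|}.$$
*If $\Phi$ has degree $\kappa$, then $\psi_A^{(z)}(x)$ can be computed to accuracy $\varepsilon$ in $(2^{|A|}/\varepsilon)^{O_\kappa(1)}$ operations. Replacing $\Phi$ by another weakly coupled potential $\Phi'$ changes $\psi_A^{(z)}$ by at most $17\cdot2^{|A|}\|\Phi-\Phi'\|_{(6)}$ in sup norm.*

An average over $O(e^{18\delta|A|}\varepsilon^{-2})$ independent pairs $(\mathbf X,f(\mathbf X))$ therefore estimates $c_A^{(z)}(f)$ with root mean square error $\varepsilon\|f\|_2$. The dimension enters neither the sample size nor the cost of the weights.

**Shapley values.** These involve interactions of every order, so they need a separate argument.

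> **Theorem 4.2.** *Let $P$ be known and weakly coupled. There is a randomized algorithm which, given $i$, a point $x$ and black-box access to any $f:\mathcal X\to[-1,1]$, evaluates $f$ at $O(\varepsilon^{-9})$ points and returns $\widehat{\mathrm{shap}}_i(x)$ with*
> $$\mathbb E\big(\widehat{\mathrm{shap}}_i(\mathbf X)-\mathrm{shap}_i(\mathbf X)\big)^2\le\varepsilon^2 .$$
> *The expectation is over $\mathbf X$ and the algorithm, and the implied constant is absolute. If $\Phi$ has degree $\kappa$, the expected running time is $(d/\varepsilon)^{O_\kappa(1)}$.*

The Shapley value is a time integral along a semigroup whose jump rates can be negative. The algorithm adds reversible noise until all rates are nonnegative, simulates the resulting Markov chains, and extrapolates to zero noise. The last step borrows the idea of zero-noise extrapolation from quantum computing (Temme et al., 2017).

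**Bounded density alone.** Let $n^*(d,K)$ be the least $n$ with the following property. For every known $f:\{-1,1\}^d\to[-1,1]$, some estimator based on $n$ independent draws of $\mathbf X$ is within $1/3$ of $f_{\{d\}}(1)$ with probability at least $2/3$, whenever the unknown density with respect to the uniform law lies in $[K^{-1},K]$.

**Theorem 4.3.** *For every $K>1$ there are $c,C>0$ such that $c^d\,d!\le n^*(d,K)\le C^d\,d!$ for all large $d$.*

For comparison, $O(2^d)$ samples suffice to learn the entire distribution to constant accuracy in total variation.

## 5 Analytical Cases

**Independent pairs.** Take $k$ independent pairs of uniform signs, each pair with correlation $\rho$, and let $f=\prod_{j\le k}(x_{2j-1}\pm x_{2j})$. Each of the $2^k$ monomials of $f$ is a component of order $k$ and norm one. Hence
$$\|f\|_2^2=(1\pm\rho)^k\sum_A\|f_A\|_2^2 .$$
Both sides of Theorem 3.2(i) are thus optimal up to the value of $C_0$.

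**Naive Bayes.** On the star with $\rho=0.3$, the parity $f=\chi_{[d]}$ takes the values $\pm1$. Theorem 3.4 gives its main effect.

| $d$ | 11 | 21 | 31 |
|---|---|---|---|
| $f_{\{d\}}(1)$ | $-0.30$ | $1.3\times10^4$ | $-9.1\times10^{10}$ |

## 6 Discussion

**Conclusion.** A bounded density ensures that the generalized functional ANOVA exists, but it allows the components to be factorially large and factorially hard to estimate. A small total coupling per feature makes them stable and computable in every dimension.

**Limitations & Future Work.** Our constant $\delta_0$ is very conservative, and the true thresholds on lattices and trees remain open. Theorem 4.2 controls the error on average over the explained point, not at each point. We also assume full support. Without it the inverse likelihood basis need not satisfy (1): the vector $u_{12}$ in the three-point example of Ferrere et al. (2026a) has mean $-1$. Our theorems thus concern the population decomposition, and not that of a sparse empirical measure.

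# Appendices

## A Proofs

Function spaces are complexified where needed.

### A.1 Proof of Proposition 2.1 and of the upper bound in Theorem 3.5

**Lemma A.1.** *On any product probability space, let $a_A$ be functions of $x_A$ with $|a_A|\le K$ and $\operatorname{Re}a_A\ge1/K$. Then $\sum_Aa_A\Delta_A$ is invertible on $L^2(\nu)$, and its inverse has norm at most $K^{-1}(1+K^2)^{d+1}\sqrt{d!}$.*

*Proof.* Norms in this proof are those of $L^2(\nu)$. Let $g_A=\Delta_Ag$ and $f=\sum_Aa_Ag_A$. Then
$$\Delta_Af=\Delta_A(a_Ag_A)+\sum_{B\supsetneq A}\Delta_A(a_Bg_B).$$
This system is block triangular. Its diagonal blocks are coercive, since $\operatorname{Re}\nu(a_A|g_A|^2)\ge\|g_A\|^2/K$. It is therefore invertible, and $\|g_A\|\le K\|\Delta_A(a_Ag_A)\|$.

Put $s_k^2=\sum_{|A|=k}\|g_A\|^2$. For $l>k$, Cauchy–Schwarz and the orthogonality of the $\Delta_A$ give
$$\sum_{|A|=k}\Big\|\sum_{B\supset A,\,|B|=l}\Delta_A(a_Bg_B)\Big\|^2\le\binom{d-k}{l-k}K^2s_l^2\le\frac{(d-k)!}{(d-l)!}K^2s_l^2 .$$
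Hence $t_k=s_k/\sqrt{(d-k)!}$ satisfies $t_k\le K\|f\|+K^2\sum_{l>k}t_l$. Downward induction gives $\sum_kt_k\le K^{-1}(1+K^2)^{d+1}\|f\|$. Finally, $\|g\|\le\sqrt{d!}\sum_kt_k$. ∎

A function $h$ of $x_A$ satisfies (1) exactly when $p_Ah$ is $\nu$-orthogonal to all functions of $x_B$ with $B\subsetneq A$. This means that $p_Ah$ lies in the range of $\Delta_A$. Decompositions of $f$ thus correspond to solutions of $Tg=f$, and Lemma A.1 gives existence, uniqueness and the formula.

Next, $\mathbb E[Tg]=\sum_A\nu(\Delta_Ag)=\nu(g)$. If $f$ does not depend on $x_j$, decompose it under the law of the other inputs and use uniqueness. This proves Proposition 2.1.

If $K^{-1}\le p\le K$ and $g=T^{-1}f$, then
$$\sum_A\|f_A\|_2^2=\sum_A\nu\big(|\Delta_Ag|^2/p_A\big)\le K\nu(|g|^2),\qquad\nu(|f|^2)\le K\|f\|_2^2 .$$
Lemma A.1 now gives the upper bound in Theorem 3.5. ∎

### A.2 Proof of Theorem 3.2

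We use three lemmas. The first expands $T$ into local pieces, the second splits coordinates off, and the third makes the comparison with the Gibbs sampler.

In the first two, $\Phi$ may be complex, with $\delta=\|\Phi\|_{(6)}\le1/16$. We work with
$$T_\Phi=\sum_A(J_{A^c}e^H)^{-1}\Delta_A .$$
For real $\Phi$ this is a scalar multiple of $T$, so the two operators define the same conjugation. We write $\Xi(\zeta)=\sum_\Gamma\prod_{B\in\Gamma}\zeta_B$, where $\Gamma$ runs over the families of pairwise disjoint nonempty subsets of $[d]$.

**Lemma A.2.** *The operator $T_\Phi$ is well defined and equals $\Xi(O)$, where*
$$O_B=\sum_{A\subseteq B}\theta_B(x_B,A)\,J_{B\setminus A}\prod_{i\in A}(I-J_i),\qquad\|\theta\|_{(3)}\le4\delta .$$

*Proof.* We use two standard facts on cluster expansions, for $a\ge0$. In both, the new function indexed by $G$ is determined by the old functions indexed by subsets of $G$.

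*(a) If $\|u\|_{(a+1)}\le1/2$, then $\exp\sum_Bu_B=\Xi(\zeta)$ with $\|\zeta\|_{(a)}\le2\|u\|_{(a+1)}$.*

Expand $\prod_B(1+(e^{u_B}-1))$. The identity holds with $\zeta_G=\sum_{\mathcal F}\prod_{B\in\mathcal F}(e^{u_B}-1)$, where $\mathcal F$ runs over the families with union $G$ whose intersection graph is connected.

Put $b_B=2e^{a|B|}\sup|u_B|$. Let $t_n(B)$ be the sum of $\prod_{B'\in\mathcal F}b_{B'}$ over connected families $\mathcal F\ni B$ whose members all lie within distance $n$ of $B$ in that graph. Then $t_0(B)=b_B$. Cutting a breadth-first spanning tree at its root gives
$$t_{n+1}(B)\le b_B\prod_{B'\cap B\ne\emptyset}(1+t_n(B')).$$
Since $\sum_{B'\cap B\neq\emptyset}b_{B'}e^{|B'|}\le|B|$, induction yields $t_n(B)\le b_Be^{|B|}$. Summing over $B\ni i$ proves (a).

*(b) If $\|\zeta\|_{(a+1)}\le1$, then $\Xi(\zeta)=\exp\sum_Bu_B$ with $\|u\|_{(a)}\le\|\zeta\|_{(a+1)}$.*

We use the criterion of Kotecký and Preiss (1986) in the following form (Ueltschi, 2004, Theorem 1; Friedli and Velenik, 2017, Theorem 5.4). Suppose that $|\zeta_B|\le w_B$ and $\sum_{B'\cap B\ne\emptyset}w_{B'}e^{|B'|}\le|B|$ for all $B$. Then
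$$\Xi(\zeta)=\exp\sum_{n\ge1}\sum_{B_1,\dots,B_n}\varphi(B_1,\dots,B_n)\prod_{l=1}^n\zeta_{B_l},$$
where the Ursell coefficients $\varphi$ are symmetric, do not depend on $\zeta$, and satisfy
$$\sum_{n\ge1}n\sum_{B_2,\dots,B_n}|\varphi(B_1,\dots,B_n)|\prod_{l=2}^nw_{B_l}\le e^{|B_1|}.$$
Take $w_B=e^{a|B|}\sup|\zeta_B|$, and let $u_G$ collect the tuples with union $G$. By symmetry, $\sum_{G\ni i}e^{a|G|}\sup|u_G|\le\sum_{B_1\ni i}w_{B_1}e^{|B_1|}$. This proves (b).

By (a), $e^H=\Xi(\zeta)$ with $\|\zeta\|_{(5)}\le2\delta$. Since $\nu$ is a product, $J_{A^c}e^H=\Xi(\zeta')$ with $\zeta'_B=J_{B\setminus A}\zeta_B$. Regard $\zeta'_B$ as a function of the pair $(x_B,A\cap B)$, and take suprema over both arguments. Apply (b) to $\zeta'$, and then (a) to $-u$. This gives
$$(J_{A^c}e^H)^{-1}=\sum_\Gamma\prod_{B\in\Gamma}\theta_B(x_B,A\cap B),\qquad\|\theta\|_{(3)}\le4\delta .$$
Multiply by $\Delta_A$ and sum over $A$. For fixed $\Gamma$ the sum factorizes. Each $B\in\Gamma$ contributes $O_B$, and each remaining coordinate contributes $J_i+(I-J_i)=I$. ∎

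We view operators as matrices, so that $Lf(x)=\sum_yL(x,y)f(y)$. Let $F(t_1,\dots,t_d)$ be a power series with nonnegative coefficients that converges at $\mathbf 2=(2,\dots,2)$. We write $L\preceq F$ if $|L(x,y)|\le F(J_1,\dots,J_d)(x,y)$ for all $x,y$. This relation respects sums and products, because the $J_i$ are commuting nonnegative matrices.

For real $\Phi$, the conditional density of $\mathbf X_B$ given $\mathbf X_{B^c}$ lies between $e^{-2\delta|B|}$ and $e^{2\delta|B|}$. So $J_i$ is dominated entrywise by twice a conditional expectation. Writing $|L|$ for the entrywise modulus, we obtain
$$L\preceq F\quad\Longrightarrow\quad\big\||L|\big\|_{q\to q}\le F(\mathbf 2)\qquad(1\le q\le\infty).\tag{2}$$

The next lemma is an operator-valued version of the induction used for scalar partition functions by Dobrushin (1996) and Bissacot et al. (2010).

**Lemma A.3.** *There are series $r_1,\dots,r_d$ with nonnegative coefficients such that*
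$$r_v(\mathbf 2)\le4\delta\ \text{ for all }v,\qquad\sum_v\partial_kr_v(\mathbf 2)\le8\delta\ \text{ for all }k,\tag{3}$$
*and the following holds. The operator $T_\Phi$ is invertible. For every $S\subseteq[d]$ there is an invertible $R_S$ with*
$$R_S^{\pm1}-I\preceq\prod_{v\in S}(1-r_v)^{-1}-1,$$
*such that $T_\Phi LT_\Phi^{-1}=R_SLR_S^{-1}$ for every operator $L$ acting only on the coordinates in $S$.*

*Proof.* Let $\bar\theta_B=\sup|\theta_B|$. Then $O_B\preceq\bar\theta_B\prod_{i\in B}(1+2t_i)$. Since $e^3>20$, we also have $\sum_{B\ni i}|B|10^{|B|}\bar\theta_B\le4\delta$. Define
$$r_v^{(0)}=0,\qquad r_v^{(n+1)}=\sum_{B\ni v}\bar\theta_B\prod_{i\in B}\frac{1+2t_i}{1-r_i^{(n)}} .$$
The coefficients are nonnegative and increase with $n$. By induction, each fraction is at most $10$ at $\mathbf 2$, and $r_v^{(n)}(\mathbf 2)\le4\delta\le1/4$.

For $s_n=\sum_v\partial_kr_v^{(n)}(\mathbf 2)$, the product rule gives
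$$s_{n+1}\le\sum_B|B|10^{|B|}\bar\theta_B\sum_{i\in B}\big(\mathbf 1_{i=k}+2\partial_kr_i^{(n)}(\mathbf 2)\big)\le4\delta(1+2s_n).$$
Hence $s_n\le8\delta$ for all $n$, and $r_v=r_v^{(d)}$ satisfies (3).

Let $\Theta_U$ be the part of $\Xi(O)$ that uses only subsets of $U$. It acts only on the coordinates in $U$, with $\Theta_\emptyset=I$ and $\Theta_{[d]}=T_\Phi$. We show by induction on $|U|$ that $\Theta_U$ is invertible and that
$$R_{U,v}:=\Theta_U\Theta_{U\setminus v}^{-1}\quad\text{satisfies}\quad R_{U,v}-I\preceq r_v^{(|U|)}\qquad(v\in U).$$
Operators on disjoint sets of coordinates commute. Sorting the families according to the member that contains $v$ therefore gives
$$R_{U,v}-I=\sum_{v\in B\subseteq U}O_B\,\Theta_{U\setminus B}\Theta_{U\setminus v}^{-1}.$$
For $B=\{v,i_1,\dots,i_l\}$, put $U_j=U\setminus\{v,i_1,\dots,i_j\}$. The last factor telescopes:
$$\Theta_{U_l}\Theta_{U_0}^{-1}=R_{U_{l-1},i_l}^{-1}\cdots R_{U_0,i_1}^{-1}\preceq\prod_{j=1}^l\big(1-r_{i_j}^{(|U|-1)}\big)^{-1},$$
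by the induction hypothesis and Neumann series. This proves the bound on $R_{U,v}-I$. In particular its absolute row sums are at most $1/4$, so $R_{U,v}$ and $\Theta_U$ are invertible.

Finally, $R_S=T_\Phi\Theta_{S^c}^{-1}$ is a product with one factor $R_{U,v}$ for each $v\in S$, and $\Theta_{S^c}$ commutes with $L$. ∎

From now on $\Phi$ is real and $\delta\le\delta_0$. Set $\eta=200\delta\le1/50$, and define
$$Q_jf=\sum_{A\ni j}f_A,\qquad D_jf=f-\mathbb E[f\mid\mathbf X_{[d]\setminus j}],\qquad V_j=Q_j-D_j,\qquad\mathcal D(f)=\sum_j\|D_jf\|_2^2 .$$
Both $Q_j$ and $D_j$ take values in the centered functions and annihilate functions that do not depend on $x_j$. Hence $Q_j=Q_jD_j$ and $V_j=V_jD_j$.

**Lemma A.4.** *We have $\big\||V_j|\big\|_{q\to q}\le\eta$ for all $q$, and*
$$\sum_j\sum_{x,y}P(x)|V_j(x,y)|\,|f(x)-f(y)|^2\le\eta\,\mathcal D(f),\tag{4}$$
$$\sum_j|\langle V_jf,f\rangle|\le\eta\,\mathcal D(f).\tag{5}$$

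*Proof.* We have $Q_j=T(I-J_j)T^{-1}$. Also $D_j=I-J_j\pi_j$, where the conditional density $\pi_j=p/J_jp$ satisfies $|\pi_j-1|\le3\delta$. By Lemma A.3,
$$V_j=J_j\pi_j-R_{\{j\}}J_jR_{\{j\}}^{-1}\preceq F_j:=t_j\big(3\delta+(1-r_j)^{-2}-1\big).$$
By (3), $F_j(\mathbf 2)\le24\delta$ and $\sum_j\partial_kF_j(\mathbf 2)\le45\delta$. The first claim follows from (2).

Fix $B$. Let $\mathbb E'$ denote expectation when $\mathbf X_B$ is replaced by an independent draw from $\bigotimes_{i\in B}\nu_i$. The bounds on conditional densities and the Efron–Stein inequality for this product measure give
$$\begin{aligned}\sum_{x,y}P(x)J_B(x,y)|f(x)-f(y)|^2&\le2e^{2\delta|B|}\,\mathbb E'|f-J_Bf|^2\\&\le2e^{2\delta|B|}\sum_{k\in B}\mathbb E'|f-J_kf|^2\\&\le2^{|B|+1}\sum_{k\in B}\|D_kf\|_2^2 .\end{aligned}$$
The last step uses $\mathbb E'|f-J_kf|^2\le\mathbb E'|D_kf|^2\le e^{2\delta|B|}\|D_kf\|_2^2$.

A monomial in the $J_i$ equals $J_B$, where $B$ is its support. Summing over the monomials of the $F_j$, we bound the left side of (4) by
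$$4\sum_k\sum_j\partial_kF_j(\mathbf 2)\,\|D_kf\|_2^2\le180\,\delta\,\mathcal D(f).$$

For (5), use $V_j=V_jD_j$ and $\sum_xP(x)V_j(x,y)=0$ to write
$$\langle V_jf,f\rangle=\sum_{x,y}P(x)V_j(x,y)\,D_jf(y)\,\overline{\big(f(x)-f(y)\big)} .$$
The first claim with $q=1$ gives $\sum_{j,x,y}P(x)|V_j(x,y)||D_jf(y)|^2\le\eta\mathcal D(f)$. Now apply Cauchy–Schwarz and (4). ∎

**Proof of (i).** Let $\sigma=\pi\eta$. For signs $\omega\in\{-1,1\}^d$, put
$$\mathcal N_\omega=\sum_j(\sigma+\mathrm i\pi\omega_j/2)\,Q_j .$$
Since $\langle D_jg,g\rangle=\|D_jg\|_2^2$, inequality (5) gives
$$\operatorname{Re}\langle\mathcal N_\omega g,g\rangle\ge\big(\sigma-\eta(\sigma+\pi/2)\big)\mathcal D(g)\ge0 .$$
So $t\mapsto\|e^{-t\mathcal N_\omega}f\|_2$ is nonincreasing on $\mathbb R$, and
$$\|e^{-\mathcal N_\omega}f\|_2^2\le\|f\|_2^2\le\|e^{\mathcal N_\omega}f\|_2^2 .$$
On the other hand, $Q_jf_A=\mathbf 1_{j\in A}f_A$. Therefore
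$$e^{\pm\mathcal N_\omega}f=\sum_A(\pm\mathrm i\,e^{\pm\sigma})^{|A|}\Big(\prod_{j\in A}\omega_j\Big)f_A .$$
Averaging over uniform $\omega$ removes all cross terms. This proves (i), because $2\sigma\le C_0\delta$.

**Proof of (ii).** Let $h$ be a function of $x_A$, and let $\xi=\Delta_Ah=\prod_{i\in A}(I-J_i)h$. By Proposition 2.1 and Lemma A.3,
$$\mathbb E[hf_A]=\nu(\xi\,T^{-1}f)=\mathbb E[T\xi T^{-1}f]=\mathbb E[R_A\xi R_A^{-1}f].\tag{6}$$
By (2), $R_A^{\pm1}$ has norm at most $(1-4\delta)^{-|A|}$ on every $L^q$. For the conjugate exponent $q'$, we have $\|\xi\|_{q'}\le(1+e^{2\delta})^{|A|}\|h\|_{q'}$. Hölder's inequality and duality give (ii).

**Proof of (iii).** We may assume $\mathbb Ef=0$. Let $\mathcal N=\sum_jQ_j$. By (5), $\operatorname{Re}\langle\mathcal Ng,g\rangle\ge(1-\eta)\mathcal D(g)$, so $e^{-t\mathcal N}$ is a contraction for $t\ge0$. For $t\ge2\sigma$, the two inequalities in the proof of (i) give
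$$\|e^{-t\mathcal N}f\|_2^2\le\sum_{A\ne\emptyset}e^{(2\sigma-2t)|A|}\|f_A\|_2^2\le e^{4\sigma-2t}\|f\|_2^2 .\tag{7}$$
Hence $u=\int_0^\infty e^{-t\mathcal N}f\,dt=\sum_{A\neq\emptyset}f_A/|A|$ satisfies $\|u\|_2\le(1+2\sigma)\|f\|_2$. Now $\mathcal Nu=f$, $\mathrm{shap}_i=Q_iD_iu$ and $\|Q_i\|_{2\to2}\le1+\eta$. Consequently
$$\sum_i\|\mathrm{shap}_i\|_2^2\le(1+\eta)^2\mathcal D(u)\le\frac{(1+\eta)^2}{1-\eta}\operatorname{Re}\langle f,u\rangle\le\frac{(1+\eta)^2(1+2\sigma)}{1-\eta}\|f\|_2^2 .$$
The last factor is at most $1+10\eta=1+C_0\delta$. ∎

### A.3 Proof of Corollary 3.3

In each coordinate, choose increasing finite partitions that generate the $\sigma$-algebra. Replace each $\Phi_B$ by its $\nu$-conditional expectation given the $n$-th product partition. This does not increase $\delta$, and the new potentials converge boundedly and almost everywhere.

The corresponding operators $T_n$ converge strongly to $T$. Their inverses are bounded uniformly in $n$ by Lemma A.1, so $T_n^{-1}\to T^{-1}$ strongly. For a step function $f$ and large $n$, the components $T_n\Delta_AT_n^{-1}f$ are those of a categorical model, and they converge in $L^2$ to $f_A$.

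Parts (i) and (iii) pass to the limit. So does (ii) for $q<\infty$, by Fatou's lemma along a subsequence. General $f$ follows by approximation, and $q=\infty$ by letting $q\to\infty$. ∎

### A.4 Proof of Theorem 3.4

**Lemma A.5.** *Let $p$ be a positive density on $\{-1,1\}^d$ under which $X_d$ is uniform. For $A\subseteq[m]$, write $J_d(1/p_{A\cup\{d\}})=\sum_{B\subseteq A}q_A(B)\chi_B$. Then*
$$f_{\{d\}}=x_d\sum_{B\subseteq[m]}w(B)\,\nu(fx_d\chi_B),$$
*where $w$ is determined by*
$$w(\emptyset)=1,\qquad\sum_{B\subseteq A}q_A(B)\,w(A\setminus B)=0\quad(A\ne\emptyset).\tag{8}$$

*Proof.* A main effect at $d$ is centered, so it is a multiple of $x_d$. Let $w(B)x_d$ be the main effect of $x_d\chi_B$. Functions that do not depend on $x_d$ have main effect zero, so the formula follows by linearity.

The function $x_d\chi_A/p_{A\cup\{d\}}$ is a pure component of index $A\cup\{d\}$. It differs from $\sum_Bq_A(B)x_d\chi_{A\setminus B}$ by a function that does not depend on $x_d$. Taking main effects gives (8), and (8) determines $w$ because $q_A(\emptyset)>0$. ∎

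If $p$ is symmetric in $x_1,\dots,x_m$, then $w(B)=w_{|B|}$ depends only on $|B|$. On the star, $q_A(B)=(1-\rho^2)^{-|A|}\rho^{|B|}$ for even $|B|$, and $q_A(B)=0$ for odd $|B|$. So (8) says that $\cosh(\rho t)\sum_kw_kt^k/k!=1$ up to order $m$. Hence $w_k=\mathsf E_k\rho^k$.

For $\rho=\beta/m$ and $m\ge2\beta$, we have $e^{-2\beta}\le p\le e^\beta$. Up to factors depending only on $\beta$, the square of the supremum is therefore
$$\sum_k\binom mk\mathsf E_k^2\rho^{2k}.$$
Let $b(\tau)=\frac{\pi e}2\tau^{-1/2}(1-\tau)^{(1-\tau)/(2\tau)}$. For even $k$, it is classical that $1\le|\mathsf E_k|(\pi/2)^k/k!\le4/\pi$. By Stirling's formula and the entropy bounds on binomial coefficients, the term of even index $k\ge2$ lies between
$$\frac1{m+1}\Big(\frac\beta{b(k/m)}\Big)^{2k}\quad\text{and}\quad Ck\Big(\frac\beta{b(k/m)}\Big)^{2k},$$
with $C$ absolute. If $\beta<\beta_c$, the sum is at most $1+C\sum_kk(\beta/\beta_c)^{2k}<\infty$. If $\beta>\beta_c$, a term with $k/m$ near the minimizer of $b$ grows exponentially. ∎

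### A.5 Proof of the lower bound in Theorem 3.5

Let $\epsilon=\frac12\log K$ and $\rho=\alpha/\sqrt m$, where $\alpha>0$ will be small in terms of $K$. Take
$$p(x)=Z^{-1}\exp\big(\epsilon\,x_d\sin(\rho(x_1+\dots+x_m))\big).$$
Then $K^{-1}\le p\le K$, and $X_d$ is uniform because $p(-x)=p(x)$. Below, the constants $C$ depend only on $K$. We compare (8) with a recurrence that has constant coefficients, as in the Poincaré–Perron theory.

*Step 1: the limiting recurrence.* Let $F(s)=\cosh(\epsilon\sin s)=\sum_ac(a)s^a$. Its zeros are given by $\operatorname{Re}s\in\pi\mathbb Z$ and $\epsilon\sinh(\operatorname{Im}s)\in\pi(\mathbb Z+\frac12)$. The zeros nearest to the origin are $\pm\mathrm it_0$, where $t_0=\operatorname{arsinh}(\pi/(2\epsilon))$, and they are simple. Hence
$$F(s)=(1+s^2/t_0^2)\,G(s),$$
where $G$ is even and entire, $G(0)=1$, and $G$ has no zero in a closed disc of some radius $r>t_0$. Let $M$ bound $\sum_a|g_a|r^a$ for the Taylor coefficients $g_a$ of both $G$ and $1/G$.

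*Step 2: comparison.* For $|A|=k$, we have $Zp_{A\cup\{d\}}=h_k(x_d\rho\sum_{j\in A}x_j)$. Here $h_k(s)$ is the mean of $\exp(\epsilon\sin(s+\rho S'))$, and $S'$ is a sum of $m-k$ independent uniform signs.

The mean of $|\rho S'|$ is at most $\alpha$. On the strip $|\operatorname{Im}s|\le2r$, the function $e^{\epsilon\sin s}$ is Lipschitz and bounded away from zero. So for small $\alpha$, the even function
$$F_k(s)=\tfrac12\big(1/h_k(s)+1/h_k(-s)\big)$$
is holomorphic on the strip and satisfies $|F_k-F|\le C\alpha$ there. Moreover $J_d(1/p_{A\cup\{d\}})=ZF_k(\rho\sum_{j\in A}x_j)$.

For smooth $g$, the difference $\frac12(g(s+\rho)-g(s-\rho))$ is the mean of $\rho g'(s+\rho U)$, with $U$ uniform on $[-1,1]$. Applying this $a=|B|$ times gives
$$q_A(B)=Z\rho^aa!\,c_k(a),\qquad c_k(a):=\mathrm E\,F_k^{(a)}(Y)/a! ,$$
where $Y/\rho$ is a sum of $a$ such uniforms and $k-a$ signs, all independent. By symmetry, $c_k(a)=0$ for odd $a$.

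On $|s|\le2r$ we have $|F_k(Y+s)-F(s)|\le C(\alpha+|Y|)$, and $\mathrm E|Y|\le\alpha$. Cauchy's estimates give, uniformly in $k\le m$,
$$\sum_{a\le k}|c_k(a)-c(a)|\,r^a\le C\alpha .\tag{9}$$
With $u_k=w_k/(k!\rho^k)$, the recurrence (8) becomes $u_0=1$ and $\sum_{a\le k}c_k(a)u_{k-a}=0$ for $k\ge1$. In particular $u_k=0$ for odd $k$.

*Step 3: growth.* For $k\le m$, let $v_k$ be the coefficient of $s^k$ in $G(s)\sum_ju_js^j$. Then $v_0=1$, and $v_k=0$ for odd $k$. For even $k\ge2$,
$$v_k+t_0^{-2}v_{k-2}=\sum_{a\le k}\big(c(a)-c_k(a)\big)u_{k-a}.$$
Put $\tilde u_k=|u_k|r^k$ and $\tilde v_k=|v_k|r^k$. By the choice of $M$,
$$\tilde u_k\le M\max_{j\le k}\tilde v_j,\qquad\tilde v_k\le M\max_{j\le k}\tilde u_j .$$
With (9), this gives $\tilde v_k\ge(r/t_0)^2\tilde v_{k-2}-C_1\alpha\max_{j\le k}\tilde v_j$, where $C_1$ depends only on $K$. Fix $\alpha$ so small that
$$\mu:=\frac{(r/t_0)^2-C_1\alpha}{1+C_1\alpha}>1 .$$
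If $\tilde v_0\le\tilde v_2\le\dots\le\tilde v_{k-2}$, the maximum is at most $\tilde v_k+\tilde v_{k-2}$, and so $\tilde v_k\ge\mu\tilde v_{k-2}$. By induction this holds for all even $k$ with $2\le k\le m$.

Let $k$ be the largest even integer at most $m$, and let $j\le k$ maximize $\tilde u_j$. Then $\tilde u_j\ge1$, so $j$ is even, and
$$0<\tilde v_k\le M\tilde u_j\le M^2\tilde v_j\le M^2\mu^{-(k-j)/2}\tilde v_k .$$
Thus $j\ge m-C$. It follows that
$$|w_j|\ge j!\Big(\frac\alpha{r\sqrt m}\Big)^j\ge c_K^{d/2}\sqrt{d!}$$
for some $c_K>0$. By Lemma A.5, the function $f=x_d\chi_{[j]}$ has main effect $w_jx_d$. ∎

### A.6 Proof of Theorem 4.1

Take $h=\mathbf 1\{x_A=z\}$ in (6). Then $\xi=\prod_{i\in A}(\mathbf 1\{x_i=z_i\}-\nu_i(z_i))$, so $|\xi|\le1$. The representation holds with
$$\psi_A^{(z)}(y)=\sum_x\frac{\nu(x)e^{H(x)}}{\nu(y)e^{H(y)}}\,(T_\Phi\xi T_\Phi^{-1})(x,y).\tag{10}$$
Its modulus is at most $\|R_A\xi R_A^{-1}\|_{1\to1}\le(1-4\delta)^{-2|A|}\le e^{9\delta|A|}$.

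Formula (10) is holomorphic in $\Phi$ on the complex ball $\|\Phi\|_{(6)}<1/16$. It is bounded there by $2^{|A|}$, by (2) applied to the Gibbs distribution of $\operatorname{Re}\Phi$. Since $(1/16-\delta_0)^{-1}\le17$, Cauchy's estimate gives the Lipschitz claim.

For the running time we use the truncation method of Barvinok (2016) and Patel and Regts (2017).

**Lemma A.6.** *Let $\Phi$ be weakly coupled of degree $\kappa$, and let $L$ act only on the coordinates in $S$. In $e^{O_\kappa(|S|+n)}$ operations one can compute an operator $\tilde L$, given as a sum of operators on at most $|S|+\kappa n$ coordinates each, such that for all $q$,*
$$\|TLT^{-1}-\tilde L\|_{q\to q}\le2^{|S|-n}\|L\|_{q\to q}.$$

*Proof.* By Lemma A.3 and (2), the map $s\mapsto T_{s\Phi}LT_{s\Phi}^{-1}$ is holomorphic on $|s|\le2$, with norm at most $2^{|S|}\|L\|_{q\to q}$ on $L^q(P)$. Let $\tilde L$ be its Taylor polynomial of degree $n$, evaluated at $s=1$. Cauchy's estimates give the error bound.

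To compute $\tilde L$, give each nonzero $\Phi_B$ its own variable $s_B$. Consider the monomials of degree at most $n$ whose variables form exactly a given family $\mathcal F$. Their coefficients are unchanged if all other interactions are set to zero. Then $T$ is a tensor product over the connected components of $\mathcal F$, and a factor whose coordinates avoid $S$ cancels in the conjugation. So these coefficients vanish unless every component of $\mathcal F$ meets $S$.

There are at most $2^{\kappa|S|+\kappa^2n}$ such families with $|\mathcal F|\le n$. Indeed, they can be listed by exploring outwards from $S$ and accepting or rejecting each set encountered. The contribution of $\mathcal F$ is the alternating sum, over $\mathcal F'\subseteq\mathcal F$, of the Taylor polynomials for the potential restricted to $\mathcal F'$. Each of these is obtained by power series arithmetic on matrices of size at most $\kappa^{|S|+\kappa n}$. ∎

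Apply the lemma with $L=\xi$, $q=1$ and $n=|A|+\lceil\log_2(1/\varepsilon)\rceil$, and insert $\tilde L$ in (10). The error is at most $\varepsilon$. Each probability ratio involves only the interactions that touch the changed coordinates, which gives the stated cost. ∎

### A.7 Proof of Theorem 4.2

*Step 1: adding noise.* Let $V=\sum_jV_j$. Define
$$w(x,y)=|V(x,y)|+\frac{P(y)}{P(x)}|V(y,x)|,\qquad Wg(x)=\sum_{y\ne x}w(x,y)\big(g(x)-g(y)\big).$$
Since $P(x)w(x,y)$ is symmetric, (4) gives
$$0\le\langle Wg,g\rangle=\sum_{x,y}P(x)|V(x,y)||g(x)-g(y)|^2\le\eta\,\mathcal D(g).$$
The operator $\mathcal N_s=\sum_jD_j+V+sW$ has two properties.

- For complex $|s|\le6$, we have $\operatorname{Re}\langle\mathcal N_sg,g\rangle\ge(1-7\eta)\mathcal D(g)\ge0$. So $e^{-t\mathcal N_s}$ is a contraction of $L^2(P)$ for $t\geq0$.
- For real $s\ge1$, the matrix $-\mathcal N_s$ has zero row sums and nonnegative off-diagonal entries. So it generates a continuous-time Markov chain.

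*Step 2: extrapolation.* Let $\tau=\log(12/\varepsilon)$ and
$$G(s)=Q_i\int_0^\tau e^{-t\mathcal N_s}f\,dt .$$
This function is entire, and $\|G(s)\|_2\le2\tau$ for $|s|\le6$. Since $Q_i$ annihilates constants, (7) gives $\|G(0)-\mathrm{shap}_i\|_2\le3e^{-\tau}=\varepsilon/4$.

Let $n=\lceil\log_2(4\tau/\varepsilon)\rceil$, and take the nodes $s_l=1+l/n$ for $0\le l\le n$. The Lagrange weights at zero, $\lambda_l=\prod_{k\ne l}s_k/(s_k-s_l)$, satisfy
$$\Lambda:=\sum_l|\lambda_l|\le\sum_l\frac{(2n)^n}{l!(n-l)!}\le(4e)^n .$$
Hermite's remainder formula on the circle $|s|=6$ gives
$$\Big\|G(0)-\sum_l\lambda_lG(s_l)\Big\|_2\le2\tau\prod_l\frac{s_l}{6-s_l}\le\tau2^{-n}\le\varepsilon/4 .$$

*Step 3: sampling.* Let $a=\sum_y|Q_i(x,y)|$, which is at most $3$. Draw $l$ with probability $|\lambda_l|/\Lambda$, draw $y$ with probability $|Q_i(x,y)|/a$, and draw $t$ uniformly in $[0,\tau]$. Run the chain generated by $-\mathcal N_{s_l}$ from $y$ for time $t$, and call its endpoint $Y$. Return
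$$\Lambda a\tau\,\operatorname{sign}\big(\lambda_lQ_i(x,y)\big)\,f(Y),$$
or $0$ if $a=0$.

This uses one evaluation of $f$, has mean $\sum_l\lambda_lG(s_l)(x)$, and is bounded by $3\Lambda\tau$. The average of $\lceil(12\Lambda\tau/\varepsilon)^2\rceil$ independent copies has standard deviation at most $\varepsilon/4$. The total root mean square error is thus at most $3\varepsilon/4$. The number of copies is $O(\varepsilon^{-9})$, because $2+2\log_2(4e)<9$.

*Step 4: running time.* Suppose that $\Phi$ has degree $\kappa$. By Lemma A.6, we can replace each $Q_j=T(I-J_j)T^{-1}$ by an approximation with error at most $\varepsilon'$ on both $L^1(P)$ and $L^\infty$. Its rows and columns can be listed in $(d/\varepsilon')^{O_\kappa(1)}$ operations.

Define jump rates from these approximations by the same formulas. They remain nonnegative, and their total at any state is $O(d)$. They differ from the exact rates by at most $5d\varepsilon'$ in absolute row sum. The exact and approximate chains can therefore be coupled to agree up to time $\tau$, except with probability $5d\tau\varepsilon'$.

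The added bias is $O(\Lambda\tau^2d\varepsilon')$. This is at most $\varepsilon/4$ for some $\varepsilon'$ polynomial in $\varepsilon/d$. Each run makes $O(d\tau)$ jumps in expectation, which gives the stated time. ∎

### A.8 Proof of Theorem 4.3

Write $\vartheta(p)=f_{\{d\}}(1)$. Constants depend only on $K$.

*Lower bound.* Take $p$ and $f=x_d\chi_{[j]}$ from Appendix A.5, with $d$ so large that $j\ge1$ and $M=\lfloor|w_j|\rfloor\ge1$. The densities $p^{(l)}=1+\frac lM(p-1)$, for $0\le l\le M$, lie in $[K^{-1},K]$. We have $\vartheta(p^{(0)})=0$ and $|\vartheta(p^{(M)})|\ge M$. So two consecutive values of $\vartheta$ differ by at least $1$.

A successful estimator distinguishes these two densities, so their $n$-fold products are at total variation distance at least $1/3$. The Kullback–Leibler divergence of the products is at most $n$ times the $\chi^2$ divergence of the densities, hence at most $nK^3/M^2$. Pinsker's inequality gives $n\ge2M^2/(9K^3)\ge c^d\,d!$.

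*Upper bound.* By Proposition 2.1, $\vartheta(p)=\nu(x_dT^{-1}f)/p_{\{d\}}(1)$. Use this formula, with $p_A=J_{A^c}p$, for every complex function $p$ within sup distance $1/(2K)$ of the box $[K^{-1},K]^{\mathcal X}$.

Lemma A.1 applies there with constant $8K^3$. So $\vartheta$ is holomorphic and bounded by $C^d\sqrt{d!}$. By Cauchy's estimate, it is $2KC^d\sqrt{d!}$-Lipschitz on the box in sup norm.

Let $\hat p$ be the empirical density, clipped to the box. Then
$$\mathbb E\|\hat p-p\|_\infty^2\le\sum_x4^dP(x)/n=4^d/n .$$
By Markov's inequality, $\vartheta(\hat p)$ succeeds as soon as $n\ge108K^2(2C)^{2d}\,d!$. ∎
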